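# A Constant Integrality Gap for the Triangle Relaxation of Single-Row Facility Layout on Planar and Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the relaxation of the quadratic linear ordering problem that consists of its minimal equation system, the standard linearization, and triangle inequalities on ordering variables with a common index. We apply it to the single-row facility layout problem with nonnegative weights and arbitrary positive lengths, which includes the minimum linear arrangement problem. We prove that its integrality gap is at most an absolute constant times the multicut integrality gap of the graph formed by the pairs of positive weight. The gap is thus bounded by a constant if this graph is planar, and it is $O(\log h)$ if the graph has no $K_h$ minor. The proof is constructive and gives a deterministic polynomial-time constant-factor approximation for every fixed excluded minor. For linear arrangements of planar graphs, the best earlier ratio known to us is the $O(\log\log n)$ of Rao and Richa.

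## 1 Introduction

The single-row facility layout problem (SRFLP) asks for an order in which to place facilities side by side on a line, such that a weighted sum of their distances is minimal. More formally, let $V=[n]$, let $\ell_v$ be a positive integer length for each $v\in V$, and let $G=(V,E)$ be a graph with nonnegative integer edge weights $c_{uv}$. A permutation $\pi$ of $V$, also called a *layout*, puts the center of $v$ at position $p_v=\ell_v/2+\sum_{u:\pi(u)<\pi(v)}\ell_u$. The task is to minimize

$$f(\pi):=\sum_{\{u,v\}\in E}c_{uv}\,|p_u-p_v|. \tag{1}$$

With unit lengths, this is the $\mathcal{NP}$-hard minimum linear arrangement problem (MinLA) [13].

The SRFLP is a principal application of the quadratic linear ordering problem (QLOP) [6, 16]. Mallach [20] analyzed the continuous relaxation of the QLOP formulation of Buchheim, Wiegele and Zheng [6] and determined which triangle inequalities induce facets. Those that involve three ordering variables with a common index do not. Yet these inequalities are at the heart of the linear programs of Amaral [3] and Caprara et al. [7], which give very good bounds for the SRFLP and MinLA in practice.

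In this paper, we prove a worst-case guarantee for these inequalities. Once they are added, the integrality gap for the objective (1) is at most an absolute constant times the integrality gap of the multicut problem on $G$. On planar graphs, it therefore drops from $\Omega(\sqrt n)$ to a constant. For every fixed excluded minor, we also obtain a polynomial-time constant-factor approximation algorithm, with arbitrary lengths and weights. To the best of our knowledge, no such algorithm was known even for MinLA on planar graphs, where the ratio $O(\log\log n)$ goes back to Rao and Richa [21].

Our main tool applies to all graphs. Suppose that each facility comes with a partition of $V$, and that among any three facilities one separates the other two. We show that such a system of partitions can be converted into a layout at the loss of an absolute constant factor. This constant is large, and we have not tried to optimize it.

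The remainder is structured as follows. Sect. 2 states the relaxation and reviews earlier work. In Sect. 3, we obtain systems of partitions from fractional solutions. Sect. 4 introduces the flows and the potential function that guide the rounding, and Sect. 5 treats its main case. The theorems are derived in Sect. 6, and Sect. 7 concludes.

## 2 Preparations and Review of Results

As in [6, 20], for $i<j$, the variable $x_{ij}$ indicates that $i$ precedes $j$, and $y_{ijk\ell}$ stands for the product $x_{ij}x_{k\ell}$. We only need the products $y_{ijik}$, $y_{ijjk}$ and $y_{ikjk}$ for $i<j<k$. They are subject to the standard linearization

$$\max\{0,\;x_{ij}+x_{k\ell}-1\}\le y_{ijk\ell}\le\min\{x_{ij},x_{k\ell}\} \tag{2}$$

and to the minimal equation system

$$y_{ijik}+y_{ikjk}-y_{ijjk}=x_{ik}\qquad\text{for all } i<j<k. \tag{3}$$

For $i<j<k$, define the following expressions, each taken to be symmetric in its two arguments:

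$$
\begin{aligned}
\beta_i(j,k)&:=x_{ij}+x_{ik}-2y_{ijik},\\
\beta_j(i,k)&:=1-x_{ij}-x_{jk}+2y_{ijjk},\\
\beta_k(i,j)&:=x_{ik}+x_{jk}-2y_{ikjk}.
\end{aligned}
$$

For a layout, $\beta_z(u,v)$ is one if $z$ lies between $u$ and $v$, and zero otherwise. Inequalities (2) imply $0\le\beta_z(u,v)\le1$, and (3) is equivalent to $\beta_i(j,k)+\beta_j(i,k)+\beta_k(i,j)=1$. The triangle inequalities of interest are

$$\beta_z(u,w)\le\beta_z(u,v)+\beta_z(v,w)\qquad\text{for all distinct } u,v,w,z\in V. \tag{4}$$

For instance, $\beta_1(2,4)\le\beta_1(2,3)+\beta_1(3,4)$ is the inequality $y_{1213}-y_{1214}+y_{1314}-x_{13}\le0$ of [20, Figure 1].

Let $R_n$ be the polytope defined by (2)–(4), and put

$$D_{uv}(x,y):=\frac{\ell_u+\ell_v}{2}+\sum_{z\ne u,v}\ell_z\,\beta_z(u,v).$$

For a layout, $D_{uv}=|p_u-p_v|$. The *triangle relaxation* minimizes $\sum_{\{u,v\}\in E}c_{uv}D_{uv}(x,y)$ over $R_n$. It has $O(n^3)$ variables and $O(n^4)$ constraints.

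Classical approximation algorithms for MinLA use spreading metrics [11]. Rao and Richa [21] obtained the ratio $O(\log n)$ in general, and $O(\log\log n)$ for graphs that exclude a fixed minor. Semidefinite programming gave $O(\sqrt{\log n}\log\log n)$ for general graphs [9, 12]. A recent preprint [5] reduces MinLA to a problem in which layouts are replaced by tournaments, and rounds these by QuickSort [2]. Anand [4] recently obtained the ratio $O(\log n)$ for cutwidth and pathwidth. We use none of these results, and we claim no improved ratio for general graphs.

What we do use are bounds for multicuts. Given a set of vertex pairs, a *multicut* is an edge set whose removal disconnects every pair. A *fractional multicut* is a vector $d\in\mathbb R^E_{\ge0}$ under which every path joining a pair has length at least one. Let $\gamma(G)$ be the least number such that, for all nonnegative weights $c$, all sets of pairs, and all fractional multicuts $d$, some multicut has weight at most $\gamma(G)\sum_e c_ed_e$. The following is known.

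- **(M1)** Every graph satisfies $\gamma(G)=O(\log n)$ [14].
- **(M2)** If $G$ has no $K_{h,h}$ minor, and in particular if it has no $K_h$ minor, then a multicut of weight $O(h^3)\sum_e c_ed_e$ can be computed in deterministic polynomial time. This is due to Tardos and Vazirani [22], building on Klein, Plotkin and Rao [17].
- **(M3)** If $G$ has no $K_h$ minor, then $\gamma(G)=O(\log h)$. Indeed, by the padded decompositions of Conroy and Filtser [10], there is a random partition of $V$ into classes of diameter at most $1/2$ in the shortest-path metric of $d$ that cuts each edge $e$ with probability $O(\log h)\,d_e$. Its cut edges form a multicut.

For $U,X\subseteq V$, let $c_U(X)$ be the total weight of the edges of $G[U]$ with exactly one end in $X$. For a partition $\mathcal P$ of $V$ or of $U$, let

$$c_U(\mathcal P):=\tfrac12\sum_{X\in\mathcal P}c_U(X),$$

which is the weight of the edges of $G[U]$ that join different classes. For $b\in\mathbb R^U$, we write $b(X):=\sum_{v\in X\cap U}b_v$ and $\|b\|:=\sum_{v\in U}\max\{b_v,0\}$. For nonempty $U$, we denote by $\mu_U$ the probability distribution on $U$ with $\mu_U(v)=\ell_v/\ell(U)$.

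## 3 From Triangle Inequalities to Separating Systems

Consider a family $(\mathcal P_z)_{z\in V}$ of partitions of $V$. Put $s_z(u,v)=1$ if $u$ and $v$ lie in different classes of $\mathcal P_z$, and $s_z(u,v)=0$ otherwise. We call the family a *separating system* if

$$s_z(u,v)+s_u(v,z)+s_v(z,u)\ge1\qquad\text{whenever } u,v,z \text{ are not all equal}. \tag{5}$$

Taking $u=z$ shows that $\{z\}$ is a class of $\mathcal P_z$. The *cost* of the system is $\sum_{z\in V}\ell_z\,c_V(\mathcal P_z)$. Condition (5) is analogous to the absence of asteroidal triples in interval graphs [19].

**Proposition 1.** *For every $(x,y)\in R_n$, there is a separating system of cost at most $3\gamma(G)\sum_{\{u,v\}\in E}c_{uv}D_{uv}(x,y)$. It is obtained by rounding $n$ fractional multicuts in $G$.*

*Proof.* Extend $\beta_z$ to all of $V$ by $\beta_z(v,v)=0$ and by $\beta_z(z,v)=\beta_z(v,z)=1/2$ for $v\ne z$. By (4) and $0\le\beta_z\le1$, each $\beta_z$ is a pseudometric on $V$. Moreover, $D_{uv}=\sum_{z\in V}\ell_z\beta_z(u,v)$, and

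$$\beta_z(u,v)+\beta_u(v,z)+\beta_v(z,u)=1$$

whenever $u,v,z$ are not all equal.

Fix $z$ and consider the pairs $\{u,v\}$ with $\beta_z(u,v)\ge1/3$. The restriction of $3\beta_z$ to $E$ is a fractional multicut for these pairs. Hence, they have a multicut of weight at most $3\gamma(G)\sum_{\{u,v\}\in E}c_{uv}\beta_z(u,v)$. Let $\mathcal P_z$ consist of the components that remain after its removal.

One of the three terms in the displayed equation is at least $1/3$, so (5) holds. Multiplying the weight bounds by $\ell_z$ and summing over $z$ gives the bound on the cost. □

**Remark 2.** A layout $\pi$ yields a separating system of cost at most $2f(\pi)$: the classes of $\mathcal P_z$ are $\{z\}$, the facilities to the left of $z$, and those to its right. Likewise, a tournament yields a separating system through in- and out-neighborhoods, which is the setting of [5]. A multicut, in contrast, may leave arbitrarily many classes, and it does not tell on which side of $z$ they belong.

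**Remark 3.** Inequalities (4) cannot be dispensed with. Let $G$ be the $k\times k$ grid with unit lengths and weights, and set all $x_{ij}=1/2$. In every triple, choose a nonadjacent pair $\{u,v\}$, let $z$ be the third element, and set $\beta_z(u,v)=1$ and the other two expressions to zero. This determines a point that satisfies (2) and (3) and has value $|E|<2k^2$. Every layout has cost $\Omega(k^3)$, because each prefix containing between a quarter and three quarters of the vertices is left by $\Omega(k)$ edges. The gap without (4) is thus $\Omega(\sqrt n)$ on planar graphs.

## 4 Flows and a Potential Function

From now on, we fix a separating system and discard all edges of weight zero. We use the constants

$$\eta:=2^{-12},\qquad \varepsilon:=\eta^2/8,\qquad \kappa:=\varepsilon/10,\qquad K:=5/\kappa=50\cdot2^{27}.$$

The layout is built by splitting $V$ recursively. If every cut is charged at its full weight, as in recursive bisection [18], a logarithmic factor is lost already on a path. We avoid this by carrying a flow through the recursion. The flow is paid for when it is created or changed, and a cut that it saturates is free. Minimum cuts have been used for linear arrangements since Adolphson and Hu [1]. The issue here is to decide when a flow is worth its price.

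A *state* is a pair $(U,b)$ with $\emptyset\ne U\subseteq V$ and $b\in\mathbb Q^U$ such that $b(U)=0$ and $b(S)\le c_U(S)$ for all $S\subseteq U$. By the max-flow min-cut theorem, this holds if and only if there is a flow $F$ in $G[U]$ with $F_{uv}=-F_{vu}$, $|F_{uv}|\le c_{uv}$, and net outflow $b_u$ at every $u\in U$. For a layout $\pi$ of $U$ with positions $p\in[0,\ell(U)]^U$, define

$$f(U,b,\pi):=\sum_{\{u,v\}\in E(G[U])}c_{uv}|p_u-p_v|+\sum_{v\in U}b_vp_v .$$

Then $f(V,0,\pi)=f(\pi)$. For any flow $F$ as above,

$$f(U,b,\pi)=\sum_{\{u,v\}\in E(G[U]):\;p_u<p_v}(c_{uv}-F_{uv})(p_v-p_u). \tag{6}$$

The extent to which the separating system cuts the flow is measured by

$$\tau_z(b):=\tfrac12\sum_{X\in\mathcal P_z}|b(X)|\qquad\text{and}\qquad \tau(b):=\sum_{z\in U}\mu_U(z)\,\tau_z(b).$$

The *potential* of a state is

$$\Phi(U,b):=\sum_{z\in U}\ell_z\big(c_U(\mathcal P_z)-\tau_z(b)\big)+\kappa\,\ell(U)\,\|b\|.$$

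It is nonnegative because $|b(X)|\le c_U(X)$ for all $X$. Also, $\Phi(V,0)$ is the cost of the separating system.

A *step* replaces a state $(U,b)$ by states $(U_1,b_1),\dots,(U_k,b_k)$ whose sets partition $U$, where $k=1$ is allowed. It has *price* $q\ge0$ if

$$f(U,b,\pi_1\cdots\pi_k)\le q+\sum_i f(U_i,b_i,\pi_i)$$

for all layouts $\pi_i$ of the sets $U_i$, where $\pi_1\cdots\pi_k$ is their concatenation. Its *gain* is $\Phi(U,b)-\sum_i\Phi(U_i,b_i)$. When steps are composed, prices and gains add up. A step is *affordable* if its price is at most $K$ times its gain.

Finally, for a partition $\mathcal Q$ of $U$, put

$$\sigma(\mathcal Q):=\sum_{Q\in\mathcal Q}\sum_{z\in Q}\mu_U(z)\big(c_U(\mathcal P_z)-c_Q(\mathcal P_z)\big)\ \ge\ 0.$$

This is the average weight of those edges that $\mathcal P_z$ cuts and that do not lie inside the class of $\mathcal Q$ containing $z$.

**Lemma 4.** *The following are steps.*

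*(a) Replacing a state $(U,b)$ by a state $(U,b')$. The price is $\ell(U)\|b-b'\|$, and the gain is*
$$\ell(U)\big[(\tau(b')-\kappa\|b'\|)-(\tau(b)-\kappa\|b\|)\big].$$

*(b) Splitting $(U,b)$ into $U_1=S$ and $U_2=U\setminus S$, where $b_i$ is the net outflow of the restriction to $G[U_i]$ of a flow $F$ for $b$. The price is $\ell(U)(c_U(S)-b(S))$, and the gain is at least*
$$\kappa\big(\ell(U)\|b\|-\ell(U_1)\|b_1\|-\ell(U_2)\|b_2\|\big).$$

*(c) Replacing $(U,0)$ by the states $(Q,0)$, $Q\in\mathcal Q$, for a partition $\mathcal Q$ of $U$. The price is $\ell(U)c_U(\mathcal Q)$, and the gain is $\ell(U)\sigma(\mathcal Q)$.*

*Proof.* In (a), the price follows from $0\le p_v\le\ell(U)$, and the gain follows from the definition of $\Phi$.

In (b), apply (6). The edges inside $U_i$ contribute $f(U_i,b_i,\pi_i)$. The edges from $U_1$ to $U_2$ have nonnegative coefficients $c_{uv}-F_{uv}$ with sum $c_U(S)-b(S)$, and their lengths are at most $\ell(U)$. This gives the price.

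For the gain, consider any $X\subseteq V$. The number $b(X)$ is the net flow on the edges of $G[U]$ that leave $X$, and $b_i(X)$ is the net flow on those among them that lie in $G[U_i]$. Therefore, $|b(X)-b_i(X)|\le c_U(X)-c_{U_i}(X)$, which implies

$$c_{U_i}(X)-|b_i(X)|\le c_U(X)-|b(X)|.$$

Summing over $X\in\mathcal P_z$ shows that the term of $z\in U_i$ in the potential does not increase. The remaining terms give the stated bound.

Part (c) is immediate from the definitions. □

We call a state *strong* if $b\ne0$ and $\tau(b)\ge2\kappa\|b\|$. A nonempty proper subset $S$ of $U$ is *$\theta$-cheap in $U$* if

$$c_U(S)\le\theta\,\mu_U(S),\qquad\text{and}\qquad |S|=1\ \text{ or }\ \mu_U(S)\le1/2 .$$

**Lemma 5.** *In each of the following cases, an affordable step that splits $(U,b)$ into two states can be found in polynomial time:*

*(i) $G[U]$ is disconnected.*

*(ii) $(U,b)$ is strong.*

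*(iii) A $(\|b\|/2)$-cheap set in $U$ is given.*

*Proof.* Suppose first that a nonempty proper subset $S$ is *tight*, that is, $b(S)=c_U(S)$. Then splitting along $S$ has price zero, and every edge from $U_1=S$ to $U_2$ is saturated in this direction. Hence $b_1\le b$ on $U_1$ and $b_2\ge b$ on $U_2$. Comparing positive parts for $b_1$ and negative parts for $b_2$ gives $\|b_1\|,\|b_2\|\le\|b\|$, so the gain is nonnegative. This settles (i), since a component is tight.

In case (ii), let
$$t:=\min\{c_U(S)/b(S):\ S\subseteq U,\ b(S)>0\}\ge1.$$
This number and a minimizer $S$ are found by a parametric minimum cut computation. The pair $(U,tb)$ is a state. Passing to it has price $(t-1)\ell(U)\|b\|$ and gain
$$(t-1)\ell(U)\big(\tau(b)-\kappa\|b\|\big)\ \ge\ \kappa(t-1)\ell(U)\|b\|.$$
This is affordable as $K\kappa=5$. Afterwards, $S$ is tight, and we split along it.

In case (iii), we split along the given set $S$, at a price of at most $2\ell(U)c_U(S)$. For $i=1,2$, we have $\|b_i\|\le\sum_{v\in U_i}\max\{b_v,0\}+c_U(S)$. Moreover, $b_1=0$ if $|S|=1$. Whether $|S|=1$ or $\mu_U(S)\le1/2$, it follows that

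$$\mu_U(U_1)\|b_1\|+\mu_U(U_2)\|b_2\|\le(1-\mu_U(S))\|b\|+c_U(S)\le\|b\|-c_U(S).$$

The gain is thus at least $\kappa\,\ell(U)c_U(S)$, and the step is affordable. □

## 5 Replacing a Flow That Is Not Strong

If a state is not strong, increasing its flow need not pay off, while discarding it may raise the potential. We show that either Lemma 5(iii) applies or this rise can be more than recovered. The next lemma is the only place where condition (5) is used. Its refinement procedure is a variant of the familiar repeated removal of sparse cuts [18], restricted to the cuts offered by the separating system.

**Lemma 6.** *Let $W\subseteq V$ with $|W|\ge2$, let $\mu:=\mu_W$, and let $\theta>0$. Suppose that either some vertex $v$ has $\mu(v)>2/3$, or a set $A\subset W$ with $1/3\le\mu(A)\le2/3$ and $c_W(A)\le7\theta$ is given. Then one of the following can be found in polynomial time:*

*(A) a $\theta$-cheap set in $W$;*

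*(B) a partition $\mathcal Q$ of $W$ with $\sigma(\mathcal Q)\ge\varepsilon\theta$ and $c_W(\mathcal Q)\le20\,\sigma(\mathcal Q)/\varepsilon$;*

*(C) a strong state $(W,b')$ with $\|b'\|\le\theta$ and $\tau(b')\ge\varepsilon\theta$.*

*Proof.* Suppose first that $\mu(v)>2/3$. If $\{v\}$ is not $\theta$-cheap, take $\mathcal Q=\{\{v\},W\setminus\{v\}\}$. Since $\{v\}\in\mathcal P_v$, we obtain $\sigma(\mathcal Q)\ge\frac23c_W(\mathcal Q)\ge\frac49\theta$, which gives (B).

Now let $A$ be given. We will use that (A) is reached whenever we find a set $Y\subseteq W$ with

$$c_W(Y)<\theta\min\{\mu(Y),1-\mu(Y)\}, \tag{7}$$

because then $Y$ or its complement is $\theta$-cheap.

*Refinement.* Start with $\mathcal Q=\{A,W\setminus A\}$. Call the members of $\mathcal Q$ *pieces*, and call a piece $Q$ *large* if $\mu(Q)>\eta$. As long as there are a large piece $Q$, a vertex $z\in W$, and a class $X\in\mathcal P_z$ with

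$$c_Q(X)<\theta\min\{\mu(Q\cap X),\mu(Q\setminus X)\},$$

replace $Q$ by $Q\cap X$ and $Q\setminus X$. Pay for this cut by charging $\theta\mu(v)$ to each vertex $v$ on its lighter side. Each charge at least halves the measure of the piece containing $v$, and only large pieces are split. Hence, a vertex is charged at most twelve times. The final partition thus satisfies $c_W(\mathcal Q)\le20\theta$, and (B) holds as soon as $\sigma(\mathcal Q)\ge\varepsilon\theta$.

For nonempty $Q,Q'\subseteq W$, let $s_z(Q,Q')$ be the expectation of $s_z(u,v)$ for independent $u\sim\mu_Q$ and $v\sim\mu_{Q'}$. When the refinement has stopped, every large piece $Q$ and every $z\in W$ satisfy

$$c_Q(\mathcal P_z)\ \ge\ \frac\theta2\,\mu(Q)\sum_{X\in\mathcal P_z}\mu_Q(X)\big(1-\mu_Q(X)\big)\ =\ \frac\theta2\,\mu(Q)\,s_z(Q,Q). \tag{8}$$

*Case 1: There are two large pieces $Q$ and $Q'$.* Put

$$r:=\mathbb E_{z\sim\mu_{Q'}}\,s_z(Q,Q)\qquad\text{and}\qquad r':=\mathbb E_{z\sim\mu_Q}\,s_z(Q',Q').$$

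By (8), we have $\sigma(\mathcal Q)\ge\sum_{z\in Q'}\mu(z)c_Q(\mathcal P_z)\ge\eta^2\theta r/2$, and likewise for $r'$. So (B) holds if $r\ge1/4$ or $r'\ge1/4$. Assume that both are smaller.

Averaging (5) over independent $z,u\sim\mu_Q$ and $v\sim\mu_{Q'}$ gives $2\,\mathbb E_{z\sim\mu_Q}s_z(Q,Q')+r\ge1$. For every $z$, we further have

$$
\begin{aligned}
\tau_z(\mu_Q-\mu_{Q'})&=\sum_{X\in\mathcal P_z}\max\{\mu_{Q'}(X)-\mu_Q(X),0\}\\
&\ge\sum_{X\in\mathcal P_z}\mu_{Q'}(X)\big(\mu_{Q'}(X)-\mu_Q(X)\big)\ =\ s_z(Q,Q')-s_z(Q',Q').
\end{aligned}
$$

Consequently, $\mathbb E_{z\sim\mu_Q}\tau_z(\mu_Q-\mu_{Q'})\ge\frac38-\frac14=\frac18$. The vector $b':=\eta\theta(\mu_Q-\mu_{Q'})$ on $W$ therefore satisfies

$$\|b'\|=\eta\theta\qquad\text{and}\qquad \tau(b')\ge\mu(Q)\,\eta\theta/8\ge\varepsilon\theta\ge2\kappa\|b'\|.$$

If $(W,b')$ is a state, we have (C). Otherwise, a minimum cut computation yields a set $Y$ with $c_W(Y)<b'(Y)$. Since $Q$ and $Q'$ are large,

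$$b'(Y)\le\eta\theta\,\mu_Q(Y)\le\theta\mu(Y)\qquad\text{and}\qquad b'(Y)\le\eta\theta\,\mu_{Q'}(W\setminus Y)\le\theta\mu(W\setminus Y).$$

So $Y$ satisfies (7).

*Case 2: There is at most one large piece.* Then one of $A$ and $W\setminus A$, call it $T$, is a union of pieces of measure at most $\eta$, and $\mu(T)\ge1/3$. In particular, $\mu(v)\le\eta$ for all $v\in T$. Summing (5) over $T^3$ with product weights gives

$$\sum_{z\in T}\mu(z)\,s_z(W,W)\ \ge\ \frac13\Big(\mu(T)^3-\sum_{v\in T}\mu(v)^3\Big)\ \ge\ \frac1{81}-\frac{\eta^2}3. \tag{9}$$

Consider $z\in T$ and its piece $Q$. For $X\in\mathcal P_z$, put $Y_X:=(X\cap W)\setminus Q$. If any of these sets satisfies (7), we are done. Otherwise,

$$2\,c_{W\setminus Q}(\mathcal P_z)+c_W(Q)=\sum_{X\in\mathcal P_z}c_W(Y_X)\ge\theta\sum_{X\in\mathcal P_z}\mu(Y_X)\big(1-\mu(X)\big)\ge\theta\big(s_z(W,W)-\eta\big).$$

Note that $c_{W\setminus Q}(\mathcal P_z)\le c_W(\mathcal P_z)-c_Q(\mathcal P_z)$. Note also that, summing over the pieces inside $T$,

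$$\sum_{Q\subseteq T}\mu(Q)\,c_W(Q)\le2\eta\,c_W(\mathcal Q)\le40\eta\theta .$$

We multiply the inequality for $z$ by $\mu(z)$, sum over $z\in T$, and apply (9). This yields

$$2\sigma(\mathcal Q)\ \ge\ \theta\Big(\frac1{81}-\frac{\eta^2}3-41\eta\Big)\ >\ \frac{\theta}{500}.$$

Hence $\sigma(\mathcal Q)\ge\varepsilon\theta$, and (B) holds. □

Lemma 6 requires a balanced cut whose weight is comparable to $\theta$. To supply it, we keep a recursive decomposition of $U$ and try to improve it repeatedly.

An *$M$-hierarchy* of $U$ is a binary tree of sets whose root is $U$ and whose leaves are singletons. Each inner node $W$ has children $S$ and $W\setminus S$, where $S$ is $(M/\ell(W)^2)$-cheap in $W$.

**Lemma 7.** *Let $U=W_0\supset\dots\supset W_k$ with $|W_k|\ge2$. Suppose that each $W_{i+1}$ is $S_i$ or $W_i\setminus S_i$, where $S_i$ is $(M/\ell(W_i)^2)$-cheap in $W_i$. Then*

$$\sum_{i<k}c_{W_i}(S_i)\le\frac{M}{2\,\ell(W_k)^2}\qquad\text{and}\qquad\sum_{i<k}\ell(W_i)\,c_{W_i}(S_i)\le\frac{M}{\ell(W_k)}. \tag{10}$$

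*Moreover, suppose that a $2M$-hierarchy of $U$ is given, and let $W\subseteq U$ have no vertex $v$ with $\mu_W(v)>2/3$. Then one can find in polynomial time a set $A\subset W$ with $1/3\le\mu_W(A)\le2/3$ and $c_W(A)\le7M/\ell(W)^2$.*

*Proof.* We have $\ell(S_i)\le\ell(W_i)-\ell(W_{i+1})$. This is an equality if $W_{i+1}=W_i\setminus S_i$. If $W_{i+1}=S_i$, then $S_i$ is not a singleton, so $\ell(S_i)\le\ell(W_i)/2$. Since $c_{W_i}(S_i)\le M\ell(S_i)/\ell(W_i)^3$, the two sums are at most

$$M\int_{\ell(W_k)}^\infty t^{-3}\,dt\qquad\text{and}\qquad M\int_{\ell(W_k)}^\infty t^{-2}\,dt,$$

respectively. This proves (10).

For the second claim, take a deepest node $Y$ of the hierarchy with $\mu_W(Y)>2/3$. It is not a singleton, and one of its children $Y'$ satisfies $1/3\le\mu_W(Y')\le2/3$. Put $A:=Y'\cap W$. Every edge of $G[U]$ that leaves $Y'$ is cut at $Y$ or at an ancestor of $Y$. By (10), with $2M$ in place of $M$, the ancestors contribute at most $M/\ell(Y)^2$. The node $Y$ contributes at most $2M/\ell(Y)^2$. As $\ell(Y)>\frac23\ell(W)$, we get $c_W(A)\le\frac{27}4M/\ell(W)^2$. □

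**Proposition 8.** *Let $(U,b)$ be a state that is not strong, where $|U|\ge2$ and $G[U]$ is connected. Then one can find in polynomial time an affordable step that produces either at least two states or a strong state on $U$.*

*Proof.* Removing the vertices one by one gives an $M_0$-hierarchy of $U$ for $M_0:=c(E)\,\ell(U)^3$. We proceed in rounds, each of which starts from a $2M$-hierarchy. Initially, $M=M_0/2$.

If $M<\|b\|\ell(U)^2/4$, then the cheap set at the root of the given hierarchy is $(\|b\|/2)$-cheap in $U$, and Lemma 5(iii) applies. So assume that

$$\|b\|\,\ell(U)\le4M/\ell(U). \tag{11}$$

We try to construct an $M$-hierarchy from the root downwards. At a node $W$ with $|W|\ge2$, we apply Lemma 6 with $\theta=M/\ell(W)^2$. Its hypothesis is provided by Lemma 7 and the given $2M$-hierarchy. In case of outcome (A), we split $W$ and continue with its children.

If the new hierarchy is completed, we halve $M$ and start the next round. As $G[U]$ is connected and the weights are integral, an $M$-hierarchy can exist only if $M\ge1$. There are thus only $O(\log M_0)$ rounds.

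It remains to treat outcome (B) or (C) at some node $W$. Put $g:=\sigma(\mathcal Q)/\varepsilon$ in case (B) and $g:=\theta$ in case (C), so that $g\ge\theta$ in both cases. We compose three steps.

1. Replace $(U,b)$ by $(U,0)$. By (11), the price is
$$\|b\|\ell(U)\le4M/\ell(W)=4\theta\,\ell(W).$$
Since the state is not strong, $\tau(b)\le2\kappa\|b\|$. Hence, the gain is at least $-\kappa\|b\|\ell(U)\ge-4\kappa\theta\,\ell(W)$.

2. Carry out the splits of the new hierarchy on the path from $U$ to $W$, using Lemma 4(c). By (10), their total price is at most $M/\ell(W)=\theta\,\ell(W)$. Their gain is nonnegative.

3. In case (B), replace $(W,0)$ by the states $(Q,0)$, $Q\in\mathcal Q$. The price is at most $20g\,\ell(W)$, and the gain is $\varepsilon g\,\ell(W)$. In case (C), replace $(W,0)$ by $(W,b')$. The price is at most $g\,\ell(W)$, and the gain is at least $(\varepsilon-\kappa)g\,\ell(W)$.

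The total price is at most $25g\,\ell(W)$. The total gain is at least $(\varepsilon-5\kappa)g\,\ell(W)=\frac\varepsilon2g\,\ell(W)$. As $K=50/\varepsilon$, the composed step is affordable.

In case (B), $\sigma(\mathcal Q)>0$ implies that $\mathcal Q$ has at least two classes. So the step produces a single state only if $W=U$ and (C) occurred, and then that state is strong. □

## 6 The Integrality Gap of the Triangle Relaxation

We can now state the rounding theorem, which makes no assumption on $G$.

**Theorem 9.** *Given an SRFLP instance and a separating system $(\mathcal P_z)_{z\in V}$, one can compute in deterministic polynomial time a layout $\pi$ with*

$$f(\pi)\le K\sum_{z\in V}\ell_z\,c_V(\mathcal P_z),\qquad\text{where } K=50\cdot2^{27}.$$

*Proof.* Start from the state $(V,0)$. As long as there is a state $(U,b)$ with $|U|\ge2$, apply Lemma 5 to it if $G[U]$ is disconnected or the state is strong, and apply Proposition 8 otherwise. A step that does not split its set produces a strong state, which is split when it is processed next. After at most $2(n-1)$ steps, all sets are thus singletons, and their order is a layout $\pi$.

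A singleton state has $b=0$, cost zero, and potential zero. Therefore, $f(\pi)$ is at most the sum of all prices. As each step is affordable, this is at most $K$ times the sum of all gains, which equals $K\Phi(V,0)$.

It remains to bound the encoding lengths. All entries of a vector $b$ in a state have absolute value at most $c(E)$. If they are integer multiples of $1/q$, then the flow in Lemma 4(b) can be chosen to be so as well. The scaling in Lemma 5(ii) replaces the common denominator $q$ by the integer $q\,b(S)\le q\,c(E)$. A vector created in Lemma 6 has polynomial encoding length, independently of the preceding flow. As there are $O(n)$ steps, all numbers have polynomial encoding length. □

By Remark 2, the optimum of the SRFLP and the least cost of a separating system hence agree up to an absolute constant factor. Together with Proposition 1, we arrive at the main result.

**Theorem 10.** *For every SRFLP instance on a graph $G$ and every $(x,y)\in R_n$, there is a layout $\pi$ with*

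$$f(\pi)\le3K\,\gamma(G)\sum_{\{u,v\}\in E}c_{uv}D_{uv}(x,y).$$

*In particular:*

*(a) The integrality gap of the triangle relaxation is bounded by an absolute constant on planar graphs. It is $O(\log h)$ on graphs without a $K_h$ minor, and $O(\log n)$ on all graphs.*

*(b) For every fixed $h$, the SRFLP and MinLA on graphs without a $K_h$ minor admit a deterministic polynomial-time approximation algorithm with the constant ratio $O(h^3)$.*

*Proof.* The inequality follows by applying Theorem 9 to the separating system of Proposition 1. Part (a) then follows from (M1)–(M3), as planar graphs have no $K_5$ minor. For (b), solve the triangle relaxation, round the $n$ fractional multicuts of Proposition 1 by (M2), and apply Theorem 9. □

The bounds in (a) carry over to every relaxation that implies (2)–(4). This includes the relaxation of the QLOP with all odd-cycle inequalities, and semidefinite relaxations that contain the equations, the linearization and the triangle inequalities.

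Since the theorem holds for all nonnegative weights, it also has a purely polyhedral form. It is obtained by the standard separation argument of Goemans [15] and Carr and Vempala [8].

**Corollary 11.** *Fix $G$ and the lengths $\ell$. For every $(x,y)\in R_n$, there is a probability distribution on layouts such that*

$$\mathbb E\,|p_u-p_v|\le3K\,\gamma(G)\,D_{uv}(x,y)\qquad\text{for all }\{u,v\}\in E .$$

*Proof.* Let $P\subseteq\mathbb R^E$ be the convex hull of the vectors $(|p_u-p_v|)_{\{u,v\}\in E}$ of all layouts. If the claim fails, the point $3K\gamma(G)D(x,y)$ violates an inequality that is valid for the rational polyhedron $P+\mathbb R^E_{\ge0}$. This inequality can be chosen with nonnegative integer coefficients. Taking them as the weights $c$ contradicts Theorem 10. □

## 7 Conclusion

We have seen that one class of triangle inequalities, although not facet-inducing for the quadratic linear ordering polytope, suffices to bound the integrality gap for single-row facility layout by a constant times the multicut gap of the underlying graph. For planar graphs, and for every class with a fixed excluded minor, this gives a constant gap and a constant-factor approximation algorithm. The rounding itself loses only an absolute constant on every graph, so all dependence on the graph is confined to $n$ multicut problems.

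Two questions remain open. The constant $K$ is far too large to account quantitatively for the bounds observed in computations, and the true gap on planar graphs is unknown. Moreover, our analysis needs the full center-to-center objective (1), including the constant terms $c_{uv}(\ell_u+\ell_v)/2$. A guarantee for the objective without these terms would be a natural step towards similar results for two-layer crossing minimization.

## References

[1] D. Adolphson and T. C. Hu. Optimal linear ordering. *SIAM Journal on Applied Mathematics*, 25(3):403–423, 1973.

[2] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: Ranking and clustering. *Journal of the ACM*, 55(5), 2008.

[3] A. R. S. Amaral. A new lower bound for the single row facility layout problem. *Discrete Applied Mathematics*, 157(1):183–190, 2009.

[4] A. Anand. Greedy region growing: Improved approximations for cutwidth, pathwidth, flow-expander decomposition, and more. arXiv:2610.17237, 2026.

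[5] Approximating static and offline dynamic minimum linear arrangement. Preprint, arXiv:2612.36378, 2026.

[6] C. Buchheim, A. Wiegele, and L. Zheng. Exact algorithms for the quadratic linear ordering problem. *INFORMS Journal on Computing*, 22(1):168–177, 2010.

[7] A. Caprara, M. Oswald, G. Reinelt, R. Schwarz, and E. Traversi. Optimal linear arrangements using betweenness variables. *Mathematical Programming Computation*, 3:261–280, 2011.

[8] R. Carr and S. Vempala. Randomized metarounding. *Random Structures & Algorithms*, 20(3):343–352, 2002.

[9] M. Charikar, M. T. Hajiaghayi, H. Karloff, and S. Rao. $\ell_2^2$ spreading metrics for vertex ordering problems. *Algorithmica*, 56(4):577–604, 2010.

[10] J. Conroy and A. Filtser. How to protect yourself from threatening skeletons: Optimal padded decompositions for minor-free graphs. In *Proceedings of STOC*, 2025.

[11] G. Even, J. Naor, S. Rao, and B. Schieber. Divide-and-conquer approximation algorithms via spreading metrics. *Journal of the ACM*, 47(4):585–616, 2000.

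[12] U. Feige and J. R. Lee. An improved approximation ratio for the minimum linear arrangement problem. *Information Processing Letters*, 101(1):26–29, 2007.

[13] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3):237–267, 1976.

[14] N. Garg, V. V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM Journal on Computing*, 25(2):235–251, 1996.

[15] M. X. Goemans. Worst-case comparison of valid inequalities for the TSP. *Mathematical Programming*, 69:335–349, 1995.

[16] P. Hungerländer and F. Rendl. A computational study and survey of methods for the single-row facility layout problem. *Computational Optimization and Applications*, 55(1):1–20, 2013.

[17] P. Klein, S. A. Plotkin, and S. Rao. Excluded minors, network decomposition, and multicommodity flow. In *Proceedings of STOC*, pages 682–690, 1993.

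[18] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6):787–832, 1999.

[19] C. G. Lekkerkerker and J. Ch. Boland. Representation of a finite graph by a set of intervals on the real line. *Fundamenta Mathematicae*, 51:45–64, 1962.

[20] S. Mallach. Advances in polyhedral relaxations of the quadratic linear ordering problem. Preprint, Optimization Online, September 2024.

[21] S. Rao and A. W. Richa. New approximation techniques for some linear ordering problems. *SIAM Journal on Computing*, 34(2):388–404, 2005.

[22] É. Tardos and V. V. Vazirani. Improved bounds for the max-flow min-multicut ratio for planar and $K_{r,r}$-free graphs. *Information Processing Letters*, 47(2):77–80, 1993.
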